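# Gomory–Hu trees for graph cuts with submodular edge weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gomory–Hu tree stores a minimum cut for every pair of nodes of an undirected graph. We ask how much of this survives when the cost of a cut is a normalized, monotone submodular function of its edges. On $n$ nodes, there is always a single tree that is within a factor $15\sqrt n$ of optimal for every pair, and whose total cost is within a factor $\log_2 n$ of the sum of the $n-1$ minimum cut values. The first factor is best possible up to a constant, even on series-parallel graphs, and the second up to an additive 1. Given a value oracle, we find in deterministic polynomial time a tree with the same bound on the total cost and a factor $\min\{14\sqrt{n\ln n},\,2\sqrt{|E|}\}$ for every pair.

## 1 Introduction

We study the minimum cuts of an undirected graph $G=(V,E)$, with $n\ge 2$ nodes and $m$ edges, for all pairs of nodes at once. Costs are edge-submodular in the sense of Jegelka and Bilmes [1]. The cut $(X,V\setminus X)$ costs $g(X)\triangleq f(\delta X)$, where $\delta X$ is the set of edges leaving $X$. Unless stated otherwise, $f:2^E\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. Let $\lambda(s,t)$ be the minimum cost of a cut separating $s$ and $t$.

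Any tree $T$ on $V$, not necessarily a subgraph of $G$, defines $n-1$ cuts, one for each of its edges. The *weight* of $T$ is their total cost. The *stretch* of $T$ is the least $\alpha$ such that every pair $s,t$ is separated by a cut of $T$ of cost at most $\alpha\lambda(s,t)$. We compare the weight to the sum $\Lambda$ of the $n-1$ minimum cut values, that is, to the weight of a maximum spanning tree of the complete graph with edge weights $\lambda(s,t)$. For modular $f$, the Gomory–Hu tree [2] has stretch 1 and weight $\Lambda$.

The best-performing algorithm in [1] starts from the Gomory–Hu tree of a modular substitute for $f$. This raises the question of whether the true cost has such a tree, at least approximately. The question also matters for distributing a graphical model along low-entropy boundaries. The cuts of a tree do not cross, so any $k-1$ of them can be used together to divide the graph among $k$ machines.

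We determine the loss in both measures. In Section 2, we show that the stretch can be $\Omega(\sqrt n)$ and that the weight can exceed $(\log_2 n-1)\Lambda$. In Section 3, we construct one tree with stretch at most $15\sqrt n$ and weight at most $\Lambda\log_2 n$. A polynomial-time construction meets the same weight bound, with a stretch bound larger by a factor $O(\sqrt{\log n})$ in general and by a constant if $m=O(n)$.

These bounds hold although a single minimum $(s,t)$-cut cannot be approximated within $o(\sqrt{n/\log n})$ by polynomially many oracle queries [3]. Thus the loss from requiring a tree and the loss from requiring efficiency do not multiply. Moreover, a minimum cut basis, which contains an exact minimum cut for every pair, can be approximated within $\log_2 n$.

Several lines of earlier work are related. For an arbitrary cost on cuts, $n-1$ cuts contain a minimum cut for every pair [4, 5], but these cuts may cross. They can be uncrossed if $g$ is symmetric and submodular [6], and for modular $f$ the resulting tree is a minimum cut basis [7]. Submodularity of $g$ already fails for label (or hedge) costs, which charge once for each class of edges that is cut [8]. Global connectivity has been studied for label costs [8, 9] and for submodular costs on planar graphs [10]. We know of no earlier study of cut trees for these costs. The best bound we can read off from published work comes from the approximation of $f$ in [11], used as in [1]. Its Gomory–Hu tree has stretch $O(\sqrt m\log m)$, which is at least linear in $n$ on dense graphs. Our proofs borrow ideas from work on witness sets [12] and on polymatroidal networks [1, 13], as indicated below.

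## 2 Lower bounds

We begin with the benchmark $\Lambda$. For $\tau\ge0$, put two nodes in the same *$\tau$-class* if no cut of cost at most $\tau$ separates them, and let $c(\tau)$ be the number of classes. A maximum spanning tree for $\lambda$ has exactly $n-c(\tau)$ edges heavier than $\tau$, so

$$\Lambda=\int_0^\infty (n-c(\tau))\,d\tau. \tag{1}$$

The cuts form the vector space $\mathbb F_2^V/\{\mathbf 0,\mathbf 1\}$, and the cuts of any tree are a basis. The cuts of cost at most $\tau$ span a space of dimension at most $c(\tau)-1$. Every cut basis therefore has at least $n-c(\tau)$ members of cost above $\tau$, and its total cost is at least $\Lambda$.

We will often use that

$$g(X)=g(V\setminus X),\qquad g(X\cap Y)\le g(X)+g(Y), \tag{2}$$

where the inequality follows from $\delta(X\cap Y)\subseteq\delta X\cup\delta Y$. We write $g(v)$ for $g(\{v\})$.

### 2.1 The stretch can be $\Omega(\sqrt n)$

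**Theorem 1** (Lower bound on the stretch). *For every integer $q\ge1$, there is a series-parallel graph with $n=4q^2+2$ nodes and a label cost for which every tree has stretch at least $q$.*

*Proof.* We use a short version of the ladder graph of [1]. It consists of $\ell=2q^2$ paths $s,a_i,b_i,t$. Let $M$ be the set of middle edges $a_ib_i$, and let

$$f(A)=|A\setminus M|+2q\cdot\mathbf 1[A\cap M\neq\emptyset].$$

Cutting $M$ shows $\lambda(s,t)\le2q$, and the set $\{a_i,b_i\}$ shows $\lambda(s,a_i)\le2$.

Suppose a tree has stretch less than $q$. It has a cut $X$ with $s\in X$, $t\notin X$ and $g(X)<\ell$. On some path $i$, neither outer edge is cut, so $a_i\in X$ and $b_i\notin X$.

The tree also has a cut $Y$ with $a_i\in Y$, $s\notin Y$ and $g(Y)<2q$. This cut contains no middle edge, so $b_i\in Y$. Also $t\notin Y$, since otherwise $Y$ would cut an outer edge of every path. Now $a_i,s,b_i,t$ lie in the four different regions determined by $X$ and $Y$. Two cuts of a tree never cross in this way. ∎

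### 2.2 The weight can exceed $(\log_2n-1)\Lambda$

**Theorem 2** (Lower bound on the weight). *For every $n=2^d\ge2$, there is a graph on $n$ nodes and a label cost for which every tree has weight more than $(d-1)\Lambda$.*

*Proof.* Let $G$ be the $d$-dimensional cube, and let $f(A)$ be the number of directions that occur in $A$. For $d=2$, this is the example of non-submodularity in [8]. All $\lambda(s,t)$ equal 1, so $\Lambda=n-1$.

The cost $g(X)$ is the number of coordinates on which membership in $X$ depends. If $g(X)\le d-i$, then both sides of the cut have size divisible by $2^i$.

Let $k_i$ be the number of such cuts in a tree, and delete the corresponding tree edges. Each of the $k_i+1$ components arises from $V$ by removing disjoint sides of these cuts, so its size is divisible by $2^i$. Hence $k_i\le2^{d-i}-1$, and the weight of the tree is

$$d(n-1)-\sum_{i=1}^dk_i\ \ge\ (d-1)(n-1)+d. \qquad ∎$$

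For costs that are only monotone and subadditive, the weight can be much larger. Following an example of [12], take the incidence graph of a projective plane of order $q$, and let $f(A)$ be the largest number of edges of $A$ at one point. A single line costs 1, and so does a point together with its lines. Thus $\Lambda=n-1$. By (2), every tree has weight at least $\frac12\sum_vg(v)\ge n(q+1)/4=\Omega(\sqrt n)\Lambda$. A logarithmic upper bound must therefore use more than (2).

## 3 Constructing cut trees

Edges with $f(e)=0$ can be deleted, and trees for different components can be joined at no cost. We therefore assume that $G$ is connected and that $f(e)>0$ for all $e$. We write $f(A\mid C)=f(A\cup C)-f(C)$. This gain is monotone and submodular in $A$, and nonincreasing in $C$.

Stretch and weight can be treated separately. Call a family of sets *laminar* if any two members are disjoint or nested.

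**Lemma 1.** *From a laminar family $\mathcal L$ on $V$, one can construct in polynomial time a tree of weight at most $\frac{n-1}{n}\sum_vg(v)$ with the following property. Whenever $X\in\mathcal L$ separates two nodes, so does a cut of the tree of cost at most $g(X)$.*

*Proof.* Add all singletons to $\mathcal L$, and greedily select a minimum-cost cut basis $\mathcal B\subseteq\mathcal L$. The $n-1$ cheapest singletons form a basis, which gives the weight bound. Each $X\in\mathcal L$ is a sum of members of $\mathcal B$ of cost at most $g(X)$. If $X$ separates two nodes, then one of these members does too.

Map each node to the smallest set of $\mathcal B\cup\{V\}$ that contains it. Since $\mathcal B$ separates all pairs, this map is injective. There are $n$ sets, so it is bijective. The inclusion tree of these sets is thus a tree on $V$, and its cuts are $\mathcal B$. ∎

We also need the *ancestor tree* of Cheng and Hu [5]. Start with $W=V$. If $|W|\ge2$, let $X_W$ be a cheapest cut that splits $W$, put $\lambda_W=g(X_W)$, and recurse on $W\cap X_W$ and $W\setminus X_W$. The values $\lambda_W$ do not decrease toward the leaves. If $W$ is the smallest set containing $s$ and $t$, then $X_W$ is a minimum $(s,t)$-cut. Consequently, the sets with $\lambda_W>\tau$ are the inner nodes of disjoint subtrees whose leaf sets are the $\tau$-classes.

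### 3.1 Stars and the minimum cut basis

**Theorem 3** (Average degree versus average cut value). *For every graph and every normalized, monotone submodular $f$,*

$$\frac1n\sum_{v\in V}g(v)\ \le\ \frac{\Lambda}{n-1}\,\log_2n .$$

Equality holds for the cube of Section 2.2. In particular, every tree produced by Lemma 1 has weight at most $\Lambda\log_2n$.

*Proof.* Choose the side $X_W$ so that $k_W\triangleq|W\cap X_W|\le|W|/2$. Order the nodes so that $W\cap X_W$ precedes $W\setminus X_W$ for every $W$. Let $Y_v$ be the intersection of all $X_W$ with $v\in W\cap X_W$, where the empty intersection is $V$. Then $Y_v$ contains $v$ and no later node. By (2),

$$\sum_vg(Y_v)\le\sum_Wk_W\lambda_W. \tag{3}$$

This is the usual halving argument for witness sets. We now use submodularity to pass from $Y_v$ to $\{v\}$.

Let $E_{uv}$ be the set of edges between $u$ and $v$, and let $E_{u,>v}$ be the set of edges from $u$ to nodes after $v$. An edge at $v$ lies either in $\delta Y_v$ or in $E_{uv}$ for some $u\in Y_v\setminus\{v\}$. For such $u$ we have $u<v$ and $E_{u,>v}\subseteq\delta Y_v$. Hence

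$$g(v)\le g(Y_v)+\sum_{u\in Y_v\setminus\{v\}}f(E_{uv}\mid\delta Y_v)\le g(Y_v)+\sum_{u<v}f(E_{uv}\mid E_{u,>v}).$$

Sum over $v$. For each fixed $u$, the gains on the right telescope to $f(E_{u,>u})\le g(Y_u)$. Therefore

$$\sum_vg(v)\le2\sum_vg(Y_v). \tag{4}$$

It remains to bound the right side of (3). In a subtree with $k$ leaves, the numbers $2k_W$ sum to at most $k\log_2k$. This follows by induction, because the binary entropy satisfies $H(p)\ge2p$ for $0\le p\le\frac12$. The function $k\log_2k/(k-1)$ is increasing for $k>1$. Letting $K$ range over the $\tau$-classes, we get

$$\sum_{W:\,\lambda_W>\tau}2k_W\le\sum_K|K|\log_2|K|\le\frac{n\log_2n}{n-1}\,(n-c(\tau)).$$

Integrating over $\tau$ and using (1), (3) and (4) proves the theorem. ∎

The star centered at the node with the largest $g(v)$ is thus a $\log_2n$-approximation to the minimum cut basis. It is found with $n$ evaluations of $f$. For linear costs the factor is constant.

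**Proposition 1** (Linear costs). *Let $f(A)=\dim\sum_{e\in A}U_e$, where the $U_e$ are subspaces of a finite-dimensional space $U$ over a field of characteristic 0 or 2, or let $f$ be a nonnegative combination of such functions. Then the star is a 2-approximation to the minimum cut basis. This includes all label costs.*

*Proof.* We show $\sum_vg(v)\le2\sum_ig(X_i)$ for every cut basis $X_1,\dots,X_{n-1}$. This inequality is linear in $f$, so it suffices to treat one family $(U_e)$. For each edge $e=uv$ and each $x\in U_e$, take the vector in $U^V$ with entry $x$ at $u$, entry $-x$ at $v$, and zeros elsewhere. Let $Z$ be the span of these generators.

For $z\in Z$, the sum $z(X)=\sum_{v\in X}z_v$ lies in $\sum_{e\in\delta X}U_e$, and $z(V)=0$. The indicator vectors of $X_1,\dots,X_{n-1},V$ have odd determinant. Hence $z\mapsto(z(X_i))_i$ is injective, and $\dim Z\le\sum_ig(X_i)$.

Now order the nodes arbitrarily. For each $v$, choose $f(E_{v,>v})$ generators on edges of $E_{v,>v}$ whose entries at $v$ are independent. The chosen generators form a block triangular system, so $\dim Z\ge\sum_vf(E_{v,>v})$. Adding the same inequality for the reverse order gives $2\dim Z\ge\sum_vg(v)$. ∎

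### 3.2 Uncrossing by delayed splits

The sets of the ancestor tree are laminar, but one of them may be bounded by nearly $n$ cuts. To avoid this, we delay any split that removes only a few nodes until its cost has become negligible. The threshold $\sqrt n$ is suggested by the bound on average witness sets in [12].

**Theorem 4** (Existence of an approximate Gomory–Hu tree). *For every graph and every normalized, monotone submodular $f$, there is a tree with stretch at most $15\sqrt n$ and weight at most $\Lambda\log_2n$.*

*Proof.* By Lemma 1 and Theorem 3, it suffices to find a laminar family that separates each pair $s,t$ at cost at most $15\sqrt n\,\lambda(s,t)$.

Put $\alpha=\sqrt n$. Let $X_1,\dots,X_{n-1}$ be the cuts of the ancestor tree, sorted by their costs $\lambda_1\le\dots\le\lambda_{n-1}$, and scale $f$ so that $\lambda_1=1$.

In each round $j=0,1,2,\dots$, we start from the partition $\mathcal P^j_0=\{V\}$ and process $X_1,\dots,X_{n-1}$ in order. To *apply* $X_i$ to a cell $P$ means to replace $P$ by the nonempty sets among $P\cap X_i$ and $P\setminus X_i$. We obtain $\mathcal P^j_i$ by applying $X_i$ to each cell $P\in\mathcal P^j_{i-1}$ for which $\lambda_i\le2^j$ and at least one of the following holds:

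- (a) in round $j-1$, the cut $X_i$ was applied to a cell containing $P$;
- (b) both $P\cap X_i$ and $P\setminus X_i$ have at least $\alpha\lambda_i/2^j$ nodes;
- (c) $|P|\le2\alpha$.

By (a) and induction on $i$, the partition $\mathcal P^j_i$ refines $\mathcal P^{j-1}_i$. The cells of the final partitions $\mathcal P^j_{n-1}$, over all $j$, therefore form a laminar family $\mathcal L$.

We first bound the cost of a cell. Fix a node $v$, and let $c_j$ be the total cost of the cuts that properly split the cell of $v$ in round $j$.

- A cut that does so by rule (a) also did so in round $j-1$.
- A cut that does so by rule (b) removes at least $\alpha\lambda_i/2^j$ nodes. These cuts cost at most $n2^j/\alpha=\alpha2^j$ in total.
- Rule (c) causes at most $2\alpha$ proper splits, each of cost at most $2^j$.

Thus $c_j\le c_{j-1}+3\alpha2^j$, where $c_{-1}=0$. By (2),

$$g(P)\le6\alpha2^j\quad\text{for every cell $P$ that occurs in round $j$.} \tag{5}$$

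Small cells admit a second bound. Suppose $Q\subseteq S$, and $Q$ is an intersection of sets of cost at most $\beta$ each. Every node of $S\setminus Q$ is excluded by one of these sets, so

$$g(Q)\le g(S)+\beta\,|S\setminus Q|. \tag{6}$$

Now fix $s$ and $t$. Let $X_i$ be the first cut that separates them, so that $\lambda\triangleq\lambda_i=\lambda(s,t)$. Let $P^j$ be the cell of $\mathcal P^j_{i-1}$ containing both nodes. These cells shrink as $j$ grows. Let $h$ be the first round with $2^h\ge\lambda$; then $2^h<2\lambda$. Let $j\ge h$ be the first round in which $X_i$ is applied to $P^j$. It exists by rule (b). If $j=h$, then the final cell of $s$ in that round excludes $t$ and costs at most $12\alpha\lambda$, by (5).

Suppose $j>h$. Rule (b) failed in round $h$, so one side of $P^h$ has fewer than $\alpha$ nodes. By symmetry, let it be $S=P^h\cap X_i$, with $s\in S$. Then $g(S)\le12\alpha\lambda+\lambda$. The set $S'=P^{j-1}\cap X_i\subseteq S$ contains $s$ and is an intersection of sides of $X_1,\dots,X_i$. By (6),

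$$g(S')\le g(S)+(\alpha-1)\lambda\le13\alpha\lambda.$$

Rules (b) and (c) both failed in round $j-1$. The failure of (c) gives $|P^{j-1}\setminus X_i|>\alpha\ge\alpha\lambda/2^{j-1}$. The failure of (b) then gives $|S'|<\alpha\lambda/2^{j-1}$.

Let $Q\in\mathcal L$ be the final cell of $s$ in round $j$. It lies in $S'$ and so excludes $t$. It is an intersection of sets of cost at most $2^j$. By (6),

$$g(Q)\le g(S')+2^j|S'|\le15\alpha\lambda. \qquad ∎$$

### 3.3 Local approximation of the squared cost

The preceding construction needs exact minimum cuts. We now give one that only evaluates $f$.

**Theorem 5** (Polynomial-time construction). *Let $f$ be normalized, monotone, submodular and rational-valued, and let it be given by a value oracle. In deterministic time polynomial in $n$, $m$ and the bit length of the values, one can find a tree with stretch at most $\min\{14\sqrt{n\ln n},\,2\sqrt m\}$ and weight at most $\Lambda\log_2n$.*

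Call a set of edges with a common endpoint a *fan*. The algorithms of [1] use three separate devices: approximating $f^2$, splitting $E$ into fans, and taking gains with respect to a comparison set. We combine them to obtain a node-submodular upper bound on $g^2/2$, and then take its Gomory–Hu tree.

**Lower bounds on the cut values.** For $x\in\mathbb R^E_{\ge0}$, the Lovász extension $\tilde f(x)=\int_0^\infty f(\{e:x_e>\theta\})\,d\theta$ is monotone, positively homogeneous and subadditive [14]. For $\phi:V\to[0,1]$, put $\nabla\phi(uv)=|\phi(u)-\phi(v)|$ and $N(\phi)=\tilde f(\nabla\phi)$. Then $N(\mathbf 1_X)=g(X)$. This is the convex relaxation of [3]. Minimizing $N$ under linear constraints is a linear program for which the greedy algorithm is a separation oracle, so it can be solved exactly in polynomial time [15].

Start with the partition of $V$ into singleton *blocks*. For each pair of blocks, minimize $N(\phi)$ over all $\phi$ that are constant on every block and equal 1 and 0 on the two given blocks. Merge a pair with the largest minimum, and repeat. Let $\mu_i$ be the value at the $i$-th merge. If $s$ and $t$ are joined by the $j$-th merge, define $\nu(s,t)=\min_{i\le j}\mu_i>0$. We have

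$$\nu(s,t)\le\lambda(s,t). \tag{7}$$

Indeed, let $X$ be a minimum $(s,t)$-cut, and let $i\le j$ be the first merge across $X$. Then $\mathbf 1_X$ or its complement is feasible for the pair being merged, so $\mu_i\le g(X)$.

For a value $\tau$ taken by $\nu$, call the blocks just before the first merge of value $\tau$ the *$\tau$-blocks*. They have two properties:

- (P1) Two nodes $u\ne v$ lie in different $\tau$-blocks exactly when $\nu(u,v)\le\tau$.
- (P2) For any two $\tau$-blocks, we have a function $\phi$ with $N(\phi)\le\tau$ that is constant on all $\tau$-blocks and equals 1 and 0 on these two.

**Splitting $E$ into fans.** For an edge $e=uv$, write $\nu(e)=\nu(u,v)$.

**Lemma 2.** *In polynomial time, one can partition $E$ into fans $F$, on each of which $\nu$ has a constant value $\nu_F$, such that*

$$\Delta\triangleq\sum_F\frac{f(F)}{\nu_F}\le\min\{m,\ 49\,n\ln n\}.$$

*Proof.* By (P1) and (P2), $f(e)\le\nu(e)$. Single edges therefore give $\Delta\le m$.

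For the other bound, fix $\tau$. Let $W$ be a block for the next smaller value of $\nu$, or $W=V$ if there is none. The edges with $\nu(e)=\tau$ are those that join different $\tau$-blocks inside such a set $W$. We claim that every collection $\mathcal S$ of at least two $\tau$-blocks in $W$ contains a block $B$ such that

$$f(D_B)\le49\,\tau\ln(|W|/|B|), \tag{8}$$

where $D_B$ is the set of edges from $B$ to the other blocks of $\mathcal S$.

We use a multiplicative-weights version of halving. Give each $B\in\mathcal S$ the score $p_B=1$, and call $\sum_B|B|p_B$ the *mass*. While the two highest scores have ratio at least $7/8$, take the function $\phi$ from (P2) for these two blocks. Replace $\phi$ by $1-\phi$ if necessary, so that $\sum_B|B|p_B\phi(B)$ is at most half the mass. Then multiply every $p_B$ by $1+\phi(B)$.

Each step multiplies the mass by at most $3/2$ and the highest score by at least $7/4$. After $k$ steps, a block $B$ with the highest score satisfies $|B|(7/4)^k\le|W|(3/2)^k$. The process therefore stops, with

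$$k\le\frac{\ln(|W|/|B|)}{\ln(7/6)}.$$

Let $\phi_1,\dots,\phi_k$ be the functions used. For every other block $B'\in\mathcal S$,

$$\ln(8/7)<\ln p_B-\ln p_{B'}\le\sum_i|\phi_i(B)-\phi_i(B')|.$$

Thus $\sum_i\nabla\phi_i\ge\ln(8/7)$ on $D_B$, and $\ln(8/7)f(D_B)\le\sum_iN(\phi_i)\le k\tau$. Since $\ln(8/7)\ln(7/6)>1/49$, this proves (8).

Start with all $\tau$-blocks in $W$. Find a block $B$ satisfying (8) by trying each one, and split $D_B$ into fans according to the endpoint in $B$. Remove $B$ and repeat until one block remains.

For each $\tau$, a node receives at most one fan, and this fan contributes at most $49\ln(|W|/|B|)$ to $\Delta$. Here $B\subseteq W$ are the blocks containing the node at two consecutive values of $\nu$. Summed over $\tau$, the logarithms telescope to at most $\ln n$ for each node. We keep the better of the two partitions. ∎

**A chain of comparison sets.** For each pair $s,t$, let $\phi_{st}$ be the function from (P2) for $\tau=\nu(s,t)$, with $\phi_{st}(s)=1$ and $\phi_{st}(t)=0$. Let $\mathcal R$ be the family of all nonempty level sets $\{e:\nabla\phi_{st}(e)>\theta\}$, over all pairs and all $\theta\ge0$. It has at most $n^2m$ members, and they cover $E$. Define

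$$\Pi(C)=\sum_F\frac{f(F\mid C)}{\nu_F},\qquad\text{so that }\Pi(\emptyset)=\Delta.$$

List all members $R_1,R_2,\dots$ of $\mathcal R$ greedily. With $C_j=R_1\cup\dots\cup R_j$, let $R_j$ be an unused set $R$ that maximizes

$$\frac{\Pi(C_{j-1})-\Pi(C_{j-1}\cup R)}{f(R)}.$$

Our approximation is

$$\hat f(A)=\sum_Fh_F(A\cap F),\qquad h_F(A)=\sum_jf(R_j)\,f(A\mid C_{j-1}).$$

Each $h_F$ is normalized, monotone and submodular.

**Lemma 3.** *Every $A\subseteq E$ satisfies $\hat f(A)\ge f(A)^2/2$. Every level set $R$ of $\nabla\phi_{st}$ satisfies $\hat f(R)\le\Delta\,\nu(s,t)f(R)$.*

*Proof.* Put $b_j=\sum_{i\le j}f(R_i)$. By subadditivity,

$$f(A)\le b_{j-1}+\sum_Ff(A\cap F\mid C_{j-1}).$$

The last $b_j$ is at least $f(E)\ge f(A)$. Hence

$$\hat f(A)\ge\sum_j(b_j-b_{j-1})\max\{0,\,f(A)-b_{j-1}\}\ge\int_0^{f(A)}(f(A)-b)\,db=\frac{f(A)^2}{2}.$$

For the second claim, let $\tau=\nu(s,t)$. For any $C$ and $F$,

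$$f(R\cap F\mid C)=f(F\mid C)-f(F\mid C\cup(R\cap F))\le f(F\mid C)-f(F\mid C\cup R).$$

Since $\phi_{st}$ is constant on $\tau$-blocks, (P1) gives $\nu_F\le\tau$ for every fan that meets $R$. Therefore

$$\sum_Ff(R\cap F\mid C_{j-1})\le\tau\big(\Pi(C_{j-1})-\Pi(C_{j-1}\cup R)\big)\le\tau\,\frac{f(R)}{f(R_j)}\big(\Pi(C_{j-1})-\Pi(C_j)\big).$$

The last step is the greedy choice. It also holds if $R$ has already been used, because the middle term is then zero. Multiply by $f(R_j)$ and sum over $j$. ∎

**The tree.** *Proof of Theorem 5.* The function $\psi(X)=\hat f(\delta X)$ is symmetric. We check that it is submodular, one fan at a time. Let $F$ have common endpoint $v$, and write $F_X=F\cap\delta X$.

- If $v$ lies in both or neither of $X$ and $Y$, then $F_{X\cap Y}$ and $F_{X\cup Y}$ are $F_X\cap F_Y$ and $F_X\cup F_Y$ in some order. Submodularity of $h_F$ applies.
- Otherwise, say $v\in X\setminus Y$. Then $F_{X\cup Y}\subseteq F_X$ and $F_{X\cap Y}\subseteq F_Y$. Monotonicity of $h_F$ applies.

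Every symmetric submodular function has a tree whose cuts contain a minimum separating set for each pair of nodes, and this tree can be computed by $n-1$ submodular minimizations [6]. Let $T$ be such a tree for $\psi$.

Fix $s,t$, and put $\phi=\phi_{st}$ and $\tau=\nu(s,t)$. We round $\phi$ by a threshold, as for undirected polymatroidal networks [13]. For $\theta\in[0,1)$, the set $X_\theta=\{u:\phi(u)>\theta\}$ separates $s$ from $t$. If an edge $e$ at $v$ lies in $\delta X_\theta$, then $\nabla\phi(e)\ge|\theta-\phi(v)|$. For each fan, integrate separately over the two sides of the value of $\phi$ at its common endpoint. Together with Lemma 3, this gives

$$\int_0^1\psi(X_\theta)\,d\theta\le2\int_0^\infty\hat f(\{e:\nabla\phi(e)>z\})\,dz\le2\Delta\tau N(\phi)\le2\Delta\tau^2.$$

So $T$ has a cut $X$ that separates $s$ and $t$ with $\psi(X)\le2\Delta\tau^2$. By Lemma 3 and (7),

$$g(X)\le\sqrt{2\psi(X)}\le2\sqrt\Delta\,\lambda(s,t).$$

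Lemma 2 gives the claimed stretch. Finally, root $T$ and apply Lemma 1 to the laminar family of its subtrees. This does not increase the stretch, and by Theorem 3 the resulting weight is at most $\Lambda\log_2n$. ∎

For graphs with $O(n)$ edges, including simple planar graphs, Theorem 5 matches the lower bound of Theorem 1 up to a constant. For dense graphs, we do not know whether the stretch $O(\sqrt n)$ of Theorem 4 can be reached in polynomial time.
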